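# Imbalance and Misspecification Bound Every Bad Basin of a Tree Tensor Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Furman, Wäldchen, Bei and Hodgkinson proved that a local minimum of the square loss of a tree tensor network is global, provided that the target is realizable and the parameter has minimum norm. We prove a quantitative version with neither hypothesis. Consider a network with $N$ nodes, a target at distance $\eta$ from the model class, and a parameter with total balancedness defect $D$. There is a continuous path from this parameter to a global minimum along which the loss never rises by more than the optimal loss $\eta^2/2$. Unless the parameter is already optimal, the path reaches lower loss within distance $O(\sqrt D+\eta^{1/N})$, plus an arbitrarily small margin. The constants are polynomial in the tree size and bond dimension and depend on nothing else. Both exponents and the barrier height are optimal, and the earlier theorem is the case $D=\eta=0$. We also prove two conjectures of the same authors: the parameterization creates no minimum-norm local minima for any loss, and their parity saddle has order exactly $n-2$.

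## 1 Introduction

Results on benign loss landscapes aim to explain why local optimization succeeds on non-convex problems. They usually concern an idealized setting, so their value depends on what happens close to that setting. This matters most when the saddle points are highly degenerate, since a tiny perturbation can turn such a saddle into a local minimum.

***Tree tensor networks*** (TTNs) are a case in point. They include deep linear networks and Tucker decompositions, and they can express targets, such as parities, that are hard to learn by gradient descent. Furman et al. [1, Theorem 4.3] showed that their landscapes are nevertheless benign under two conditions: (A) the target is exactly realizable, and (B) the parameter has exactly minimum norm among those representing the same tensor. A noisy target typically violates (A). A randomly initialized network typically violates (B), and continues to do so under gradient flow. In both cases spurious local minima can appear, and [1] gives no bound on the size of their basins.

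We bound these basins for every target and every parameter. The proof first constructs a polygonal path to the optimum in function space. It then lifts this path to parameter space while controlling how far the weights move.

**Contributions.**

- **We remove both hypotheses from the benign landscape theorem.** The radius of a bad basin is bounded by the amounts by which (A) and (B) fail, and its depth is bounded by the optimal loss (Theorem 4.1). Examples show that the exponents and the depth are optimal (Proposition 5.1).
- **We extend the exact theorem to other losses and targets.** At minimum-norm points, local minima in parameter space and in function space coincide for every loss (Corollary 4.4). For the square loss, the target may violate the rank bound across one cut of the tree without creating spurious minimum-norm minima (Theorem 4.5).
- **We determine the order of the parity saddle.** It is $n-2$ (Proposition 5.2), improving the lower bound $n/2$ of [1].

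> A TTN can have spurious local minima. If it is nearly balanced and the target is nearly realizable, their basins are all narrow and shallow, however hard the target is to learn.

## 2 Related Work

**Benign landscapes.** Linear networks with the square loss have no spurious local minima [2, 3] and no spurious valleys [4]. Frandsen and Ge [5] treat exact third-order Tucker decomposition with a balancing regularizer. Their analysis is quantitative and yields a polynomial-time local search for that architecture. The closest work is [1], which covers all trees. For realizable targets it also gives a non-increasing path from any non-optimal point to some lower loss [1, Corollary 4.4], without bounding the distance travelled or the loss gained. For networks with cycles, spurious minima are constructed in [6].

**Openness and error bounds.** Transferring local minima through a locally open parameterization is the method of Nouiehed and Razaviyayn [7] and Levin, Kileel and Boumal [8]. Both papers characterize openness for a product of two matrices. Trager, Kohn and Bruna [9] compare parameter space with function space for deep linear networks. Error bounds and Łojasiewicz exponents for deep matrix factorization are studied in [10, 11]. Our estimate applies to all trees and is uniform over parameters and targets.

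**Tensor network techniques.** The nested projectors in Appendix A are those of the hierarchical SVD [12]. The sweep in Appendix B adapts the moving orthogonality center of DMRG and alternating least squares [13, 14]. Orthogonalization can move the weights arbitrarily far, so we change only the singular values below a threshold. The main technical step is to show that these changes do not compound along the tree (Appendix C).

## 3 Tree Tensor Networks

Fix a tree with node set $V$, with $N=|V|\ge2$ nodes and maximum degree $k$. Each edge $e$, called a *bond*, has a dimension $r_e\le r$. We merge the external modes at a node $v$ into one mode of dimension $n_v\ge1$. A parameter $\theta=(W_v)_{v\in V}\in\Theta$ consists of tensors
$$W_v\in\mathbb R^{n_v}\otimes\bigotimes_{e\ni v}\mathbb R^{r_e}.$$
Contracting all bonds gives $T(\theta)\in\bigotimes_v\mathbb R^{n_v}$. Unmarked norms are Euclidean or Frobenius norms, and $\|\cdot\|_*$ is the nuclear norm.

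Removing a bond $e$ splits the external modes into two groups, and so turns a tensor $X$ into a matrix $X^{(e)}$. The realizable tensors form the closed set [1, Proposition B.1]
$$\mathcal M:=T(\Theta)=\{X:\operatorname{rank}X^{(e)}\le r_e\text{ for every bond }e\}.$$
For an arbitrary target $T^*$, put
$$\mathcal L(\theta)=\tfrac12\|T(\theta)-T^*\|^2,\qquad \eta=\operatorname{dist}(T^*,\mathcal M),\qquad \mathcal L^*=\min\mathcal L=\tfrac12\eta^2 .$$

Write $W_v^e$ for the unfolding of $W_v$ whose columns are indexed by the bond $e$.

**Definition 3.1 (Imbalance).** For $e=\{u,v\}$, let $\Delta_e=(W_u^e)^\top W_u^e-(W_v^e)^\top W_v^e$. The *imbalance* of $\theta$ is $D(\theta)=\sum_e\|\Delta_e\|_*$.

A parameter is *minimum-norm* if no parameter of smaller norm represents the same tensor. This holds exactly when $D(\theta)=0$, and each $\Delta_e$ is conserved by gradient flow [1, Appendix F].

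## 4 Bad Basins Are Narrow and Shallow

Our bounds are expressed through the radius
$$\varrho_\theta(s):=\sqrt{6N\,D(\theta)}+14N\sqrt{kr}\;s^{1/N}.$$
It does not involve the external dimensions, the size of the weights, or any condition number.

> **Theorem 4.1.** Let $T^*$ be any tensor, let $\theta$ be any parameter, and let $s>2\eta$. There is a continuous path $\gamma:[0,1]\to\Theta$ from $\theta$ to a global minimum of $\mathcal L$ such that:
>
> (a) $\mathcal L(\gamma(t'))\le\mathcal L(\gamma(t))+\mathcal L^*$ whenever $t\le t'$;
>
> (b) $\mathcal L(\gamma(t))\le\mathcal L(\theta)-\frac12s(s-2\eta)$ whenever $\|\gamma(t)-\theta\|>\varrho_\theta(s)$.
>
> In particular,
> $$\min_{\|\theta'-\theta\|\le\varrho_\theta(s)}\mathcal L(\theta')\le\max\Big\{\mathcal L^*,\ \mathcal L(\theta)-\tfrac12s(s-2\eta)\Big\}.\tag{1}$$

The proof occupies Appendices A–C. Taking $s$ slightly larger than $2\eta$ in (1) gives the following.

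**Corollary 4.2.** If $\theta$ minimizes $\mathcal L$ on a ball centered at $\theta$ of radius greater than $\varrho_\theta(2\eta)$, then $\theta$ is a global minimum.

When $D(\theta)=\eta=0$, every positive radius qualifies, and we recover the main theorem of [1]. Even in that case (1) says more. For every $\delta>0$, and whether or not $\theta$ is critical,
$$\min_{\|\theta'-\theta\|\le\delta}\mathcal L(\theta')\le\max\Big\{0,\ \mathcal L(\theta)-\tfrac12\Big(\frac{\delta}{14N\sqrt{kr}}\Big)^{2N}\Big\}.$$
When $\eta=0$ and $\theta$ is arbitrary, part (a) gives a non-increasing path all the way to zero loss.

The theorem also applies to small initializations, which need not be balanced. Along gradient flow, $D(\theta(t))=D(\theta(0))\le k\|\theta(0)\|^2$. So for a realizable target, a non-optimal limit point cannot minimize the loss on a ball of radius greater than $\sqrt{6kN}\,\|\theta(0)\|$ around it.

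Theorem 4.1 follows from a statement about the contraction map alone.

> **Theorem 4.3.** Let $\theta\in\Theta$, $Y\in\mathcal M$ and $s>0$. There is a continuous path $\gamma:[0,1]\to\Theta$ with $\gamma(0)=\theta$ such that $X_t:=T(\gamma(t))$ satisfies $X_1=Y$ and:
>
> (i) $\langle X_t-X_{t'},\,X_{t'}-Y\rangle\ge0$ whenever $t\le t'$;
>
> (ii) $\|\gamma(t)-\theta\|\le\varrho_\theta(s)$ whenever $\|X_t-X_0\|\le s$.

**Corollary 4.4 (Arbitrary losses).** For all $\theta\in\Theta$ and $Y\in\mathcal M$,
$$\operatorname{dist}\big(\theta,T^{-1}(Y)\big)\le\varrho_\theta\big(\|T(\theta)-Y\|\big).\tag{2}$$
Consequently, for any function $\ell:\mathcal M\to\mathbb R$, a minimum-norm point $\theta$ is a local minimum of $\ell\circ T$ if and only if $T(\theta)$ is a local minimum of $\ell$ on $\mathcal M$.

This proves the conjecture on general losses in [1, Appendix D.7]. That conjecture is worded in terms of critical points. We read it as concerning local minima, because the origin is critical for every smooth loss.

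Corollary 4.4 also lets us weaken realizability while keeping the exact conclusion of [1]. Call a bond $e$ a *bottleneck* if $\operatorname{rank}T^{*(e)}>r_e$. For a set $J$ of bonds, let $\mathcal M_J=\{X:\operatorname{rank}X^{(e)}\le r_e\text{ for all }e\in J\}$.

> **Theorem 4.5.** Let $T^*$ be any tensor and let $J$ be its set of bottlenecks. A minimum-norm point $\theta$ is a local minimum of $\mathcal L$ if and only if $T(\theta)$ locally minimizes $\|X-T^*\|$ over $X\in\mathcal M_J$. If all bottlenecks split the external modes in the same way, then every minimum-norm local minimum is global.

The proof is in Appendix D. The last condition holds for realizable targets, for targets with a single bottleneck, and for every target of a deep linear network.

## 5 How Tight Are the Bounds?

### 5.1 Lower Bounds on Radius and Depth

**Proposition 5.1.**

1. For every $N\ge3$ and $\eta>0$ there are a TTN with $N$ nodes, $k=2$ and $r=1$, a target at distance $\eta$ from $\mathcal M$, and a non-optimal minimum-norm point $\theta$ that minimizes $\mathcal L$ on the ball of radius $\frac12\sqrt N\,\eta^{1/N}$ around it. Every path from $\theta$ to a global minimum reaches loss at least $\mathcal L(\theta)+(1-9\cdot2^{-N})\mathcal L^*$.
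2. There are a fixed TTN, a fixed realizable target, a constant $\kappa>0$, and non-optimal points $\theta_a$ for $0<a\le1$, such that $D(\theta_a)=18a^2$ and $\theta_a$ minimizes $\mathcal L$ on the ball of radius $\kappa a$ around it.
3. For any TTN and any target of norm $2s>0$, every point with loss at most $\mathcal L(0)-\frac12s^2$ has norm at least $\frac12\sqrt N\,s^{1/N}$.

See Appendix E. The exponents in $\varrho_\theta$ are therefore optimal, and the coefficient $1$ of $\mathcal L^*$ in Theorem 4.1(a) cannot be replaced by a smaller absolute constant. For $N=3$ the first example has two bottlenecks, so the last claim of Theorem 4.5 does not extend to two cuts.

### 5.2 The Parity Saddle

At a non-optimal minimum-norm critical point with a realizable target, [1] constructs a descent direction of degree at most $N$. Their parity example shows that degree $N$ can be needed away from the origin.

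Let $n\ge4$ be a power of two, and take the balanced binary tree with $N=n-1$ nodes. Each leaf has two input legs, the root has one output leg, and all legs and bonds have dimension $2$. The target is $T^*_{x_1,\dots,x_n,y}=\mathbf 1[y=x_1\oplus\dots\oplus x_n]$, and $\theta_0$ is the parameter with all entries $\frac12$.

**Proposition 5.2.** There is a constant $C$ such that
$$\mathcal L(\theta)-\mathcal L(\theta_0)\ge-C\|\theta-\theta_0\|^{n-1}$$
for all $\theta$ near $\theta_0$. This fails for every larger exponent.

In the convention of [1], the saddle has order exactly $n-2$, as conjectured in [1, Appendix H]. The proof is in Appendix F.

## 6 Conclusion

The benign landscape theorem for TTNs is stable: imbalance and misspecification create bad basins only at a scale that they determine explicitly. This is compatible with worst-case hardness. Our path is built using the target, and the decrease guaranteed in a small ball is exponentially small in $N$.

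One quantitative gap remains. The coefficient of $s^{1/N}$ in $\varrho_\theta$ exceeds the lower bound of Proposition 5.1 by a factor $O(\sqrt{Nkr})$, and we do not know its optimal value.

# Appendix

**The main theorem.**

- **Appendix A** constructs the path in function space.
- **Appendix B** lifts it to parameter space.
- **Appendix C** bounds the displacement of the lift and proves Theorems 4.1 and 4.3 and Corollary 4.4.

**Extensions and examples.**

- **Appendix D** proves Theorem 4.5.
- **Appendices E and F** prove Propositions 5.1 and 5.2.

## A A Polygon with Orthogonal Sides

Throughout Appendices A–C, fix $\theta$, $Y\in\mathcal M$ and $s>0$ as in Theorem 4.3.

Root the tree at a node $o$, and let $V_v$ consist of $v$ and its descendants. For $v\ne o$ with parent bond $e$, let $U_v\subseteq\bigotimes_{w\in V_v}\mathbb R^{n_w}$ be the column space of $Y^{(e)}$. Then $\dim U_v\le r_e$. Let $P_v$ be the orthogonal projector onto $U_v\otimes\bigotimes_{w\notin V_v}\mathbb R^{n_w}$, so that $P_vY=Y$.

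The projectors of the children of a node act on disjoint modes within its subtree, and they all fix $Y$. Hence
$$U_v\subseteq\mathbb R^{n_v}\otimes\bigotimes_{j\text{ child of }v}U_j,\qquad Y\in\mathbb R^{n_o}\otimes\bigotimes_{j\text{ child of }o}U_j.\tag{3}$$

List the nodes as $v_1,\dots,v_N=o$, in the order in which a depth-first search finishes them. Define
$$X^0=T(\theta),\qquad X^i=P_{v_i}X^{i-1}\quad(0<i<N),\qquad X^N=Y,$$
and let $Z_i=X^i-X^{i-1}$.

**Lemma A.1.** Let $X_t=X^0+\sum_i\tau_i(t)Z_i$, where each $\tau_i$ is non-decreasing with $\tau_i(0)=0$ and $\tau_i(1)=1$. Then Theorem 4.3(i) holds, and $\tau_i(t)\|Z_i\|\le\|X_t-X_0\|$ for all $i$ and $t$.

*Proof.* Any two projectors $P_v$ either act on disjoint modes or, by (3), have nested ranges. So they commute. Put $\Pi_0=I$, $\Pi_i=P_{v_i}\Pi_{i-1}$ for $0<i<N$, and $\Pi_N=0$. These are orthogonal projectors with decreasing ranges, and $X^i-Y=\Pi_i(X^0-Y)$. The tensors $Z_i=(\Pi_i-\Pi_{i-1})(X^0-Y)$ are therefore pairwise orthogonal. This gives the second claim. For $t\le t'$ it also gives
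$$\langle X_t-X_{t'},X_{t'}-Y\rangle=\sum_i\big(\tau_i(t')-\tau_i(t)\big)\big(1-\tau_i(t')\big)\|Z_i\|^2\ge0.\qquad\square$$

## B Lifting the Polygon

We traverse the side $Z_i$ by changing only the tensor at $v_i$. For this change to be small, the rest of the network must not have tiny nonzero singular values. We arrange this by moves that preserve the represented tensor.

Put $\lambda=s^{1/N}$ and $b=\sqrt r\,\lambda$. In this appendix, $W_v$ denotes the current value of a node tensor.

### B.1 Centered Parameters

For a bond $e=\{u,v\}$, let $F_{u\to v}$ be the contraction of the part of the network on the side of $u$, with columns indexed by $e$. Let $N_{u\to v}$ be the number of nodes on that side, and let $\mathcal R_{u\to v}=(\ker W_u^e)^\perp$. Writing $w\sim u$ for adjacency,
$$F_{u\to v}=\Big(I_{n_u}\otimes\bigotimes_{w\sim u,\,w\ne v}F_{w\to u}\Big)W_u^e.\tag{4}$$

**Definition B.1.** The arc $u\to v$ is *firm* if all nonzero singular values of $W_u^e$ are at least $\lambda$ and $\ker W_u^e\subseteq\ker W_v^e$. A parameter is *centered at $v$* if every arc of the tree that points toward $v$ is firm.

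The kernel condition says that $W_v$ is supported on $\mathcal R_{u\to v}$ in its $e$-mode. The represented tensor equals $\Gamma_vW_v$, where $\Gamma_v=I_{n_v}\otimes\bigotimes_{u\sim v}F_{u\to v}$.

**Lemma B.2.** Suppose the parameter is centered at $v$. Then each $F_{u\to v}$ maps $\mathcal R_{u\to v}$ bijectively onto $\operatorname{im}F_{u\to v}$. The space $\mathcal R_v:=\mathbb R^{n_v}\otimes\bigotimes_{u\sim v}\mathcal R_{u\to v}$ contains $W_v$, and $\Gamma_v$ maps it bijectively onto $\operatorname{im}\Gamma_v$, with
$$\|\Gamma_vB\|\ge\lambda^{N-1}\|B\|\qquad(B\in\mathcal R_v).$$

*Proof.* We show by induction on $N_{u\to u'}$ that every arc $u\to u'$ pointing toward $v$ satisfies
$$\|F_{u\to u'}x\|\ge\lambda^{N_{u\to u'}}\|x\|\qquad(x\in\mathcal R_{u\to u'}).$$
Let $e=\{u,u'\}$. The arcs $w\to u$ with $w\ne u'$ are firm, so $W_u^ex$ lies in $\mathbb R^{n_u}\otimes\bigotimes_{w\ne u'}\mathcal R_{w\to u}$. By induction, the Kronecker product in (4) multiplies norms on this space by at least $\lambda^{N_{u\to u'}-1}$. Also $\|W_u^ex\|\ge\lambda\|x\|$, which completes the induction.

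By (4), $F_{u\to u'}$ vanishes on $\mathcal R_{u\to u'}^\perp$. This proves the first claim. Firmness gives $W_v\in\mathcal R_v$, and the rest follows by taking the tensor product over the neighbors of $v$. $\square$

An *update* at the center $v$ replaces $W_v$ by $W_v+\tau B$, where $B\in\mathcal R_v$ and $\tau$ runs from $0$ to $1$. It keeps the parameter centered at $v$ and adds $\tau\Gamma_vB$ to the represented tensor.

### B.2 Moving the Center

Let $e=\{u,v\}$, and let $\mathcal C$ be a subspace of dimension $q\le r_e$ containing $\operatorname{im}W_u^e$. Choose a singular value decomposition
$$W_u^e=\sum_{i=1}^q\sigma_i\,c_ix_i^\top,\qquad\sigma_i\ge0,$$
where $(c_i)$ is an orthonormal basis of $\mathcal C$ and the $x_i\in\mathbb R^{r_e}$ are orthonormal. Let $Q$ be the orthogonal projector onto $\ker W_u^e$.

The *push from $u$ to $v$ along $\mathcal C$* is the following two-stage path of pairs of tensors at $u$ and $v$. In each stage $\tau$ runs from $0$ to $1$, and $W_u^e,W_v^e$ denote the values before the push.

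1. The pair is $\big(W_u^e,\ W_v^e(I-\tau Q)\big)$.
2. With $\sigma_i(\tau)=(1-\tau)\sigma_i+\tau\max(\sigma_i,\lambda)$, the pair is
$$\Big(\sum_{i\le q}\sigma_i(\tau)\,c_ix_i^\top,\ \ W_v^eS(\tau)\Big),\qquad S(\tau)=\sum_{i:\,\sigma_i>0}\frac{\sigma_i}{\sigma_i(\tau)}\,x_ix_i^\top .$$

The path is continuous because $S(0)=I-Q$. We call the push *plain* if $\mathcal C=\operatorname{im}W_u^e$.

**Lemma B.3.** A push has the following properties.

1. It preserves the represented tensor. At its end, $u\to v$ is firm and $\operatorname{im}W_u^e=\mathcal C$.
2. A firm arc $w\to v$ with $w\ne u$ stays firm. A firm arc $w\to u$ with $w\ne v$ stays firm if $\mathcal C$ is supported on $\mathcal R_{w\to u}$ in the corresponding mode. This condition always holds for a plain push.
3. Every point of the push has the form
$$(W_u^eS+B,\ W_v^eS),\qquad 0\preceq S\preceq I,\quad\|W_u^e(I-S^2)^{1/2}\|\le\tfrac b2,\quad\|B\|\le b.\tag{5}$$

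*Proof.* (1) The contraction across $e$ equals $W_u^e(W_v^e)^\top$ throughout. At the end, the matrix at $u$ has image $\mathcal C$ and $q$ singular values that are at least $\lambda$. Its kernel is $\{x_1,\dots,x_q\}^\perp$, on which $S(1)$ vanishes.

(2) The tensor $W_w$ does not change. Multiplying $W_v$ along $e$ does not enlarge its support in any other mode. The new columns of $W_u^e$ lie in $\mathcal C$, so they have the required support.

(3) In the first stage take $S=I-\tau Q$ and $B=0$. In the second take $S=S(\tau)$, write $Sx_i=\phi_ix_i$, and put
$$B=\sum_{i\le q}\big(\sigma_i(\tau)-\sigma_i\phi_i\big)c_ix_i^\top.$$
An index with $\sigma_i\ge\lambda$ has $\phi_i=1$ and contributes to neither norm in (5). For every other index, the coefficient in $B$ lies in $[0,\lambda]$, and
$$\sigma_i^2(1-\phi_i^2)\le\sigma_i^2(1-\sigma_i^2/\lambda^2)\le\lambda^2/4.$$
There are at most $r$ indices. $\square$

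In particular, a push from a center $u$ makes $v$ the center whenever $\mathcal C\subseteq\mathbb R^{n_u}\otimes\bigotimes_{w\sim u,\,w\ne v}\mathcal R_{w\to u}$.

### B.3 The Sweep

**Lemma B.4.** There is a path starting at $\theta$, made of pushes and updates, with the following properties.

1. There is one update at each node, in the order $v_1,\dots,v_N$. The update at $v_i$ moves the represented tensor linearly from $X^{i-1}$ to $X^i$. It uses a tensor $B_i$ with $\|B_i\|\le\lambda^{1-N}\|Z_i\|$.
2. Each bond carries three pushes, and at most $\deg u+1$ pushes start at a node $u$.

*Proof.* First make a plain push from each of $v_1,\dots,v_{N-1}$ to its parent, in this order. By Lemma B.3, an arc made firm in this phase stays firm during the phase. The resulting parameter is centered at $o$.

Next *visit* $o$. A visit to $v$ begins with the center at $v$ and has three steps.

- For each child $j$ in depth-first order, make a plain push from $v$ to $j$ and visit $j$.
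- Make the update at $v$.
- If $v\ne o$, push from $v$ to its parent $p$ along the subspace $\mathcal C$ defined below.

We show by induction that these steps are possible, and that a visit to $v\ne o$ ends with the center at $p$ and $\operatorname{im}F_{v\to p}=U_v$.

Let $v=v_i$. After the first step, the center is $v$ and the represented tensor is $X^{i-1}$. Each child $j$ satisfies $\operatorname{im}F_{j\to v}=U_j$, because no tensor in $V_j$ changes after the visit to $j$.

If $v=o$, then $X^N=Y\in\operatorname{im}\Gamma_o$ by (3). Otherwise
$$X^{i-1}\in\operatorname{im}\Gamma_v=\Big(\mathbb R^{n_v}\otimes\bigotimes_jU_j\Big)\otimes\operatorname{im}F_{p\to v}.$$
Hence $X^i=P_vX^{i-1}$ lies in $U_v\otimes\operatorname{im}F_{p\to v}$, which is contained in $\operatorname{im}\Gamma_v$ by (3). In both cases $Z_i\in\operatorname{im}\Gamma_v$. Lemma B.2 supplies $B_i\in\mathcal R_v$ with $\Gamma_vB_i=Z_i$ and the stated norm bound.

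For the third step, let $e=\{v,p\}$. The map $\Phi=I_{n_v}\otimes\bigotimes_jF_{j\to v}$ restricts to a bijection
$$\mathbb R^{n_v}\otimes\bigotimes_j\mathcal R_{j\to v}\longrightarrow\mathbb R^{n_v}\otimes\bigotimes_jU_j.$$
Let $\mathcal C$ be the preimage of $U_v$ under this bijection, so that $\dim\mathcal C=\dim U_v\le r_e$.

The map $\Gamma_v$ is injective on $\mathcal R_v$. It sends $\mathcal C\otimes\mathcal R_{p\to v}$ onto $U_v\otimes\operatorname{im}F_{p\to v}$, which contains $X^i$. The updated $W_v$ therefore lies in $\mathcal C\otimes\mathcal R_{p\to v}$, and so $\operatorname{im}W_v^e\subseteq\mathcal C$. Thus the push along $\mathcal C$ is defined, and it moves the center to $p$. Afterwards $\operatorname{im}F_{v\to p}=\Phi\,\mathcal C=U_v$ by (4).

In total, each bond is pushed twice toward the root and once away from it. This gives the counts. $\square$

## C Bounding the Displacement

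A push from $u$ to $v$ shrinks $W_v$ in directions where $W_u$ is small. If the bond is nearly balanced, $W_v$ is small in those directions too. However, shrinking $W_v$ unbalances its other bonds, and estimating each push separately can lose a factor at every step. We avoid this by tracking the total squared norm that is removed.

**Proposition C.1.** Suppose $\theta'$ is obtained from $\theta$ by a sequence of replacements of the form (5), again called pushes, and of updates $W_v\mapsto W_v+B$ with $\|B\|\le b$. Suppose each bond carries at most three pushes, at most $\deg u+1$ pushes start at each node $u$, and each node has at most one update. Then
$$\|\theta'-\theta\|\le\sqrt{6ND(\theta)}+14N\sqrt k\,b.$$

*Proof.* Write each current tensor as $W_v=\overline W_v+E_v$, with $E_v=0$ initially. Every multiplication by a matrix $S$ is applied to both summands, and every additive term $B$ is added to $E_v$. We say that a tensor $A$ *sheds* the amount
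$$\|A\|^2-\|A^eS\|^2=\|A^e(I-S^2)^{1/2}\|^2$$
when it is multiplied by $S$ along $e$.

Put $k_u=\deg u+2$. Then
$$\sum_uk_u^2\le9kN.\tag{6}$$
Indeed, for $k\ge2$ the sum is at most $(k+2)\cdot4N\le8kN$. For $k=1$ we have $N=2$ and the sum is $18$.

*Step 1: the additive parts.* Consider the square root of the sum of $\|E_u\|^2$ and the total shed by $E_u$ so far. A multiplication leaves this quantity unchanged, and an addition increases it by at most $b$. There are at most $k_u$ additions at $u$. So $\|E_u\|\le k_ub$, and $E_u$ sheds at most $k_u^2b^2$ in total.

Let $\alpha_u$ be the total shed by $\overline W_u$ in pushes that start at $u$. Since $\overline W_u=W_u-E_u$, Minkowski's inequality and (5) give
$$\sqrt{\alpha_u}\le\sqrt{k_u}\,\tfrac b2+k_ub\le\tfrac32k_ub.$$
By (6), the sum $\alpha=\sum_u\alpha_u$ satisfies $\sqrt\alpha\le\frac92\sqrt{kN}\,b$.

*Step 2: one bond.* For $e=\{u,v\}$, let $m_{u\to v}$ be the total shed by $\overline W_v$ in pushes from $u$ to $v$. We claim that
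$$m_{u\to v}\le\|\Delta_e(\theta)\|_*+\alpha_u+\sum_{w\sim u,\,w\ne v}m_{w\to u}.\tag{7}$$

Let $G_u=(\overline W_u^e)^\top\overline W_u^e$ and $G_v=(\overline W_v^e)^\top\overline W_v^e$. We maintain a matrix $K\succeq0$ with
$$G_v\preceq G_u+K.$$
Initially $K$ is the positive part of $G_v-G_u$, so $\operatorname{tr}K\le\|\Delta_e(\theta)\|_*$. Three kinds of event affect these matrices.

- If $\overline W_v$ is multiplied along another bond, then $G_v$ decreases in the positive semidefinite order. We leave $K$ unchanged.
- If $\overline W_u$ is multiplied along another bond, then $G_u$ decreases by a positive semidefinite matrix whose trace is the amount shed. We add this matrix to $K$.
- A push across $e$, in either direction, replaces $G_u,G_v$ by $SG_uS,SG_vS$. We replace $K$ by $SKS$, which lowers its trace by $\operatorname{tr}((I-S^2)K)\ge0$.

In a push from $u$ to $v$, the tensor $\overline W_v$ sheds
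$$\operatorname{tr}\big((I-S^2)G_v\big)\le\operatorname{tr}\big((I-S^2)G_u\big)+\operatorname{tr}\big((I-S^2)K\big).$$
The right side is the amount shed by $\overline W_u$ plus the decrease in $\operatorname{tr}K$. The total decrease in $\operatorname{tr}K$ is at most its initial value plus its total increase.

Hence $m_{u\to v}$ is at most the sum of three terms: $\|\Delta_e(\theta)\|_*$, what $\overline W_u$ sheds in pushes from $u$ to $v$, and what $\overline W_u$ sheds along other bonds. The last two add up to $\alpha_u+\sum_{w\ne v}m_{w\to u}$. This proves (7).

*Step 3: the whole tree.* Fix $v$ and apply (7) recursively to the arcs pointing toward $v$. Each bond and each node other than $v$ occurs exactly once. So the total shed by $\overline W_v$ is
$$\alpha_v+\sum_{u\sim v}m_{u\to v}\le D(\theta)+\alpha.$$

Since $(I-S)^2\preceq I-S^2$, a multiplication moves $\overline W_v$ by at most the square root of the amount shed. There are at most $3\deg v$ multiplications at $v$. By Cauchy–Schwarz, the squared distance from $\overline W_v$ to its initial value is at most $3\deg v\,(D(\theta)+\alpha)$.

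Sum over $v$, using $\sum_v\deg v\le2N$, and add the contribution of the $E_v$:
$$\|\theta'-\theta\|\le\sqrt{6N(D(\theta)+\alpha)}+3\sqrt{kN}\,b\le\sqrt{6ND(\theta)}+\Big(\tfrac92\sqrt6+\tfrac3{\sqrt2}\Big)N\sqrt k\,b.$$
The last constant is less than $14$. $\square$

**Proof of Theorem 4.3.** Let $\gamma$ be the path of Lemma B.4. Its image $X_t$ has the form in Lemma A.1, which gives $X_1=Y$ and (i).

Suppose $\|X_t-X_0\|\le s=\lambda^N$. By Lemmas A.1 and B.4, every complete or partial update made by time $t$ has norm
$$\tau_i(t)\|B_i\|\le\lambda^{1-N}s=\lambda\le b.$$
By Lemma B.3, every complete or partial push has the form (5). So Proposition C.1 applies to $\theta'=\gamma(t)$. Since $b=\sqrt r\,s^{1/N}$, it gives (ii). $\square$

**Proof of Theorem 4.1.** Apply Theorem 4.3 with $Y$ a point of $\mathcal M$ nearest to $T^*$. Then $\gamma(1)$ is a global minimum. For $t\le t'$ and $d=\|X_t-X_{t'}\|$, property (i) and $\|Y-T^*\|=\eta$ give
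$$\mathcal L(\gamma(t))-\mathcal L(\gamma(t'))=\tfrac12d^2+\langle X_t-X_{t'},X_{t'}-T^*\rangle\ge\tfrac12d^2-\eta d.$$
The right side is at least $-\eta^2/2$, which proves (a).

If $\|\gamma(t')-\theta\|>\varrho_\theta(s)$, take $t=0$. Then $d>s>2\eta$ by (ii), so the right side is at least $\frac12s(s-2\eta)$. This proves (b).

For (1), either the path stays in the closed ball, or (b) extends by continuity to a point of its boundary. $\square$

**Proof of Corollary 4.4.** If $Y\ne T(\theta)$, take $s=\|T(\theta)-Y\|$ and $t=1$ in Theorem 4.3(ii) to obtain (2). The case $Y=T(\theta)$ is trivial.

When $D(\theta)=0$, inequality (2) shows that $T$ maps every neighborhood of $\theta$ onto a neighborhood of $T(\theta)$ in $\mathcal M$. So a local minimum of $\ell\circ T$ at $\theta$ gives a local minimum of $\ell$ at $T(\theta)$. The converse follows from the continuity of $T$. $\square$

## D Only Bottlenecks Affect Local Minima

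We use the following known fact [7, Lemma 13]. For any matrix $A$ and any $q$, every local minimizer of $\|X-A\|$ over matrices of rank at most $q$ is a global minimizer.

**Lemma D.1.** Let $H$ be a set of bonds, let $e\in H$ not be a bottleneck, and put $H'=H\setminus\{e\}$. If $X$ locally minimizes the distance to $T^*$ on $\mathcal M_H$, then it does so on $\mathcal M_{H'}$.

*Proof.* Suppose instead that $X_n\to X$ in $\mathcal M_{H'}$ with $\|X_n-T^*\|<\|X-T^*\|$. Delete the bonds of $H'$ from the tree, and let $V_0$ be the node set of the component containing $e$. For each bond $f$ leaving $V_0$, let $U_{n,f}$ be the column space of $X_n^{(f)}$ on the side away from $V_0$. Let $\Pi_n$ be the orthogonal projector onto
$$\bigotimes_{v\in V_0}\mathbb R^{n_v}\otimes\bigotimes_fU_{n,f}.$$
It has three properties.

- It fixes $X_n$.
- It is the tensor product of two projectors, one on each side of $e$.
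- Its range lies in $\mathcal M_{H'}$. Indeed, each $g\in H'$ equals or lies beyond some $f$. By the nestedness (3) applied to $X_n$, the far-side column space at $g$ of any tensor in the range is contained in that of $X_n$.

Pass to a subsequence along which both factors of $\Pi_n$ converge. The limit $\Pi$ is an orthogonal projector that fixes $X$ and factors across $e$. Its range lies in the closed set $\mathcal M_{H'}$.

Thus $\operatorname{im}\Pi$ is a full matrix space across $e$, and $\mathcal M_H\cap\operatorname{im}\Pi$ is its set of matrices of rank at most $r_e$. On this space, $\|Z-T^*\|^2$ and $\|Z-\Pi T^*\|^2$ differ by a constant. Since $e$ is not a bottleneck, $\Pi T^*$ has rank at most $r_e$ across $e$. The matrix fact above gives $X=\Pi T^*$.

The tensors $\Pi_nT^*$ also have rank at most $r_e$ across $e$, so they lie in $\mathcal M_H$. They converge to $X$ and satisfy
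$$\|\Pi_nT^*-T^*\|\le\|X_n-T^*\|<\|X-T^*\|.$$
This contradicts local minimality on $\mathcal M_H$. $\square$

**Proof of Theorem 4.5.** By Corollary 4.4, $\theta$ is a local minimum exactly when $T(\theta)$ is a local minimizer on $\mathcal M$. Lemma D.1 removes the constraints at non-bottleneck bonds one at a time, so such a point is a local minimizer on $\mathcal M_J$. The converse holds because $\mathcal M\subseteq\mathcal M_J$.

If all bottlenecks induce the same split, then $\mathcal M_J$ is a set of matrices of bounded rank, or the whole space when $J=\varnothing$. A local minimizer on $\mathcal M_J$ is then global on $\mathcal M_J$, and hence on $\mathcal M$. $\square$

## E Examples of Wide and Deep Basins

We prove the three parts of Proposition 5.1. Standard basis vectors are written $e_0,e_1,\dots$, and $e_{ijl}=e_i\otimes e_j\otimes e_l$.

### E.1 A Misspecified Target

Take a path with all bond dimensions $1$ and all $n_v=2$, so that $T(\theta)=\bigotimes_vW_v$. Let
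$$T^*=\eta\,(e_0^{\otimes N}+2e_1^{\otimes N}),$$
and let $\theta$ have $W_v=\eta^{1/N}e_0$ at every node. Then $D(\theta)=0$. By homogeneity we may take $\eta=1$, and then $\mathcal L(\theta)=2$.

Consider any $\theta'=(W_v')$. If some $W'_v$ vanishes, its loss is $\frac52$. Otherwise let $z_v=\langle W_v',e_1\rangle^2/\|W_v'\|^2$, and let $z$ be the mean of the $z_v$. Optimizing the scale of $T(\theta')$ and applying the AM–GM inequality gives
$$\mathcal L(\theta')\ge\tfrac12\big(5-f(z)^2\big),\qquad f(z)=(1-z)^{N/2}+2z^{N/2}.$$
On $[0,1]$ we have $f(z)\le1+z$. So $\mathcal L^*=\frac12$, attained at the tensor $2e_1^{\otimes N}$, and every global minimum has $z=1$. In particular, the distance from $T^*$ to $\mathcal M$ is $1$.

The number $z_v$ is the squared distance from $e_0$ to the line through $W_v'$, so $z_v\le\|W_v'-e_0\|^2$. If $\|\theta'-\theta\|\le\frac12\sqrt N$, then $z\le\frac14$. Hence $f(z)\le1-z+2z^{3/2}\le1$ and $\mathcal L(\theta')\ge2$.

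A path from $\theta$ to a global minimum either meets a point with some $W_v'=0$ or passes through $z=\frac12$. At that point its loss is at least
$$\tfrac12\big(5-9\cdot2^{-N}\big)=\mathcal L(\theta)+(1-9\cdot2^{-N})\mathcal L^*.\qquad\square$$

### E.2 An Unbalanced Parameter

We rescale the unused entries in the counterexample of [1, Appendix G]. Take a star with three leaves, all bond and leaf dimensions $3$, and target $T^*=e_{000}+e_{111}+e_{222}$. Let $\theta_a$ have leaf matrices $\operatorname{diag}(1,1,0)$ and core
$$e_{000}+e_{111}+a\,(e_{012}+e_{021}+e_{102}+e_{120}+e_{201}+e_{210}).$$
Then $T(\theta_a)=T^*-e_{222}$. On each bond, the Gram matrix of the core is $\operatorname{diag}(1,1,0)+2a^2I$. So $D(\theta_a)=18a^2$.

Let $\|\theta'-\theta_a\|\le\kappa a$ with $\kappa\le1$, and write $T=T(\theta')$. Let $x,y,z$ be the last rows of the three leaf matrices of $\theta'$. Each has norm at most $\kappa a$. Put $|x|_a^2=x_0^2+x_1^2+a^2x_2^2$, so that $a\|x\|\le|x|_a$. With absolute implied constants,
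$$(T_{200},T_{211},T_{201})=(x_0,x_1,ax_2)+O(\kappa a\|x\|),$$
$$(T_{020},T_{121},T_{021})=(y_0,y_1,ay_2)+O(\kappa a\|y\|),$$
$$T_{222}=x_0y_0z_0+x_1y_1z_1+O(a\|x\|\|y\|\|z\|)=O(\kappa|x|_a|y|_a).$$
The six entries in the first two lines vanish at $\theta_a$. For a sufficiently small absolute constant $\kappa$, therefore,
$$\mathcal L(\theta')-\mathcal L(\theta_a)=\tfrac12\|T-T(\theta_a)\|^2-T_{222}\ge\tfrac14\big(|x|_a^2+|y|_a^2\big)-O(\kappa)|x|_a|y|_a\ge0.\qquad\square$$

### E.3 The Origin

Submultiplicativity and the AM–GM inequality give $\|T(\theta')\|\le\prod_v\|W'_v\|\le(\|\theta'\|/\sqrt N)^N$. Hence
$$\mathcal L(0)-\mathcal L(\theta')\le\langle T(\theta'),T^*\rangle\le2s\,(\|\theta'\|/\sqrt N)^N.$$
A decrease of $\frac12s^2$ thus requires $\|\theta'\|\ge\sqrt N(s/4)^{1/N}\ge\frac12\sqrt N\,s^{1/N}$. $\square$

## F The Order of the Parity Saddle

**Proof of Proposition 5.2.** As in [1], we pass to the Hadamard basis. Use the orthonormal vectors $e_0=(1,1)/\sqrt2$ and $e_1=(1,-1)/\sqrt2$ on every leg and bond. With $N=n-1$ and $\mu=2^{N/2}$,
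$$W_v(\theta_0)=\sqrt2\,e_{000},\qquad T(\theta_0)=\mu\,e_0^{\otimes(n+1)},\qquad T^*=\mu\big(e_0^{\otimes(n+1)}+e_1^{\otimes(n+1)}\big).$$

Let $\Omega$ be the set of external legs. For $A\subseteq\Omega$, let $T_A$ be the entry of $T(\theta)$ with index $1$ exactly on $A$. Put $t=\|\theta-\theta_0\|$ and $d=\|T(\theta)-T(\theta_0)\|$. Then
$$\mathcal L(\theta)-\mathcal L(\theta_0)=\tfrac12d^2-\mu T_\Omega.\tag{8}$$

Adding $\tau e_{111}$ at every node adds $\tau^Ne_1^{\otimes(n+1)}$ to the represented tensor. This changes the loss by $-\mu\tau^N+\frac12\tau^{2N}$, which rules out exponents larger than $N$.

For the lower bound, it suffices by (8) to show that
$$T_\Omega=O(t^N+d^3)\qquad\text{as }t\to0,\tag{9}$$
since the cubic term is then absorbed by $\frac12d^2$.

*Fixing the gauge.* We first remove dangling bonds from the expansion of $T_A$, a device familiar from loop calculus [15]. For $e=\{u,v\}$, let $f,h\in\mathbb R^2$ be the rows of $F_{u\to v}$ and $F_{v\to u}$ whose external indices are all $0$. At $\theta_0$ both are positive multiples of $e_0$. So
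$$g_e=\begin{pmatrix}1&-f_1/f_0\\ h_1/h_0&1\end{pmatrix}=I+O(t).$$

Replace $(W_u^e,W_v^e)$ by $(W_u^eg_e,W_v^eg_e^{-\top})$. This makes both $f$ and $h$ nonzero multiples of $e_0$. It changes neither the represented tensor nor the corresponding rows at other bonds. Doing this at every bond moves $\theta$ by $O(t)$.

By (4), $f$ is now the contraction of $W_u$ with nonzero multiples of $e_0$ on its other two modes. Hence every entry of a node tensor with index $1$ on a bond and index $0$ on the other two modes is zero.

*Expanding in clusters.* Expand $T_A$ as a sum over labelings of the bonds by $0$ and $1$. In a nonzero term, group the nodes that see a label $1$ into clusters connected by bonds labeled $1$. A node with at most one such bond in its cluster must carry a leg of $A$. So each cluster is the smallest subtree $\Sigma(A')$ containing the nodes of its set of legs $A'\subseteq A$.

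It follows that $T_\varnothing=\prod_v(W_v)_{000}=\mu+O(t)$, and that
$$\frac{T_A}{T_\varnothing}=\sum_\pi\prod_{A'\in\pi}z_{A'}.\tag{10}$$
Here $\pi$ ranges over partitions of $A$ whose subtrees $\Sigma(A')$ are node-disjoint. The weight $z_{A'}$ is the product, over $v\in\Sigma(A')$, of the entry of $W_v$ selected by the cluster divided by $(W_v)_{000}$.

Each factor is $O(t)$, so $z_{A'}=O(t^{|\Sigma(A')|})$, where $|\Sigma(A')|$ counts nodes. Also $T_A=O(d)$ for $A\ne\varnothing$. The one-block term of (10) is $z_A$, so induction on $|A|$ gives $z_A=O(d)$.

Now take $A=\Omega$. Partitions with at least three blocks contribute $O(d^3)$. Suppose the subtrees of a partition miss some node. That node has no external leg, so it has three bonds. Each of its three branches contains a leg, and no subtree of the partition meets two branches. The partition therefore has at least three blocks.

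Consequently, partitions with one or two blocks cover all $N$ nodes and contribute $O(t^N)$. This proves (9). $\square$
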